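# The Limits of Subset Optimization for Asset Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset optimization averages $B$ portfolios, each built from $k$ of $N$ securities. This paper determines how much utility such a strategy must give up, whatever rule it applies within the subsets. Loss is measured per unit of a competing portfolio's concentration, in the worst case over markets whose pairwise return spreads have bounded variance. With known moments, short sales, and large $k$ and $N$, Gillen's (2016) Complete Subset Portfolios lose $1/((2-1/B)k)$, so averaging at most halves their loss. The best rule loses asymptotically $\pi^2/(16k\log B)$ when $1\ll\log B\ll k$, and $\pi^2/(16k^2)$ once $B\ge4^k$. An entropy formula gives the sharp constant in between. The lower bound covers every selection and weighting of subsets fixed in advance of the data, and an explicit algorithm attains it.

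## 1 Introduction

Gillen (2016) proposes that an investor facing many securities should optimize many small random portfolios and hold their average. The resulting Complete Subset Portfolio (CSP) accepts a lower utility at the true moments in exchange for more stable weights. Gillen bounds the sampling penalty by $O(k^2/T)$ for $T$ observations, and balances it against a term of order $1/k$ obtained in a special model. He also suggests several refinements, including other objectives within subsets, Bayesian estimates, clustered selection, and unequal aggregation.

This paper asks how much any such refinement can reduce the utility that subsetting gives up. The question is open-ended because a portfolio that is optimal when held alone need not be the best one to contribute to an average.

Suppose all securities have the same mean and negligible idiosyncratic risk. A fraction $p$ have zero beta and the rest have unit beta. An optimized subset removes its market exposure if it contains a zero-beta security, and otherwise has unit beta. The CSP therefore keeps a beta of about $(1-p)^k$ and misses the hedge when $p\ll1/k$. To do better, subsets that find the hedge must overhedge on behalf of those that do not. They must do so without knowing $p$, and their offsetting positions must average out over only $B$ draws.

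Section 2 defines the class of strategies and their *satisficing cost*. Section 3 computes the cost of the CSP and states the main result, the sharp asymptotic value of the least possible cost. Section 4 gives an algorithm that attains it. Section 5 shows that the improvement requires short sales within subsets. It also shows that complete averages of rules that ignore security labels have best worst-case cost of order $k^{-3}$, even when the rule is chosen with knowledge of the whole market. All proofs are in Appendix A1.

## 2 Mean-Variance Analysis with Subset Schemes

There are $N$ securities with mean vector $\mu$ and positive definite covariance matrix $\Sigma$. A portfolio is any $w\in\mathbb R^N$ with $\mathbf 1'w=1$. Its utility and concentration are

$$U(w)=w'\mu-\frac\gamma2w'\Sigma w,\qquad H(w)=N\sum_iw_i^2 .$$

Equal weights on a fraction $p$ of the securities give $H=1/p$. A *market* is a pair $(\mu,\Sigma)$ satisfying

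$$\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\le\sigma^2\quad\text{for all }i,j,$$

for a known $\sigma$. Means and correlations are otherwise unrestricted. The subset size, written $\hat N$ by Gillen, is $k$, with $2\le k\le N$.

### 2.1 Subset Schemes and Their Satisficing Cost

**Definition 1.** *A $(k,B)$-scheme draws a random seed whose law does not depend on the market. The seed determines sets $S_1,\dots,S_B$ of at most $k$ securities and real numbers $q_1,\dots,q_B$ summing to one. The scheme holds $\bar w=\sum_bq_bw_b$. Each $w_b$ is a portfolio supported on $S_b$, and may be any measurable function of the seed, the true moments of $S_b$, and a return history of $S_b$.*

Histories are i.i.d. normal, of any length, and independent of the seed. Each $w_b$ is assumed integrable given the seed. The value $B=\infty$ removes the limit on the number of subsets. For a rule with independent draws, it means averaging over all possible draws.

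The definition allows overlapping, clustered and unequally sized subsets, with any objective or estimator inside each. It excludes choosing one subset's positions or weight from data on other securities. Section 5.2 partly relaxes that restriction.

**Definition 2.** *The satisficing cost of a scheme is the infimum of all $\varepsilon>0$ such that*

$$E\,U(\bar w)\ \ge\ U(w)-\frac{\gamma\sigma^2}{2}\,\varepsilon\,H(w)\tag{1}$$

*for every market and every portfolio $w$. The infimum of this cost over all $(k,B)$-schemes is $\varepsilon^*(N,k,B)$.*

Some allowance for concentration is needed, since a scheme may never sample the one security a competitor holds. In the introductory example, (1) guarantees that the hedge is found whenever $p\gg\varepsilon$. The cost thus measures how rare an opportunity the scheme can exploit.

### 2.2 A Brief Review of Related Work

Gillen (2016) builds on the complete subset regressions of Elliott et al. (2013), and Shen and Wang (2017) study a similar portfolio strategy. Lassance et al. (2025) optimize the size of a single portfolio under estimation risk. DeMiguel et al. (2009) use norm restrictions such as a bound on $H$. Averages of subproblem solutions are known to behave like ridge estimators in several settings (LeJeune et al., 2020; Dereziński and Mahoney, 2021). These papers analyze particular rules. I know of no earlier bound over all rules for subset portfolios.

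Correcting local solutions before averaging is familiar from distributed estimation (Zhang et al., 2013) and sketching (Liu and Schäfer, 2026). Arjevani and Shamir (2015) prove a one-round lower bound under a communication budget, for adversarial rather than random partitions.

The closest mathematical precedent is the trade-off between degree and coefficient size for polynomials approximating Boolean functions (Servedio et al., 2012; Bogdanov et al., 2019). Roughly, approximating the OR of $m$ bits by functions of $k$ bits requires coefficients of total size $\exp(\Omega(m/k))$. This anticipates the order $k\log B$ below. Those results are scalar and do not determine the constant in the exponent. The present paper determines the constant for portfolios and attains it for every covariance matrix, with no dependence on dimension.

Several tools are borrowed. Polyanskiy et al. (2017) use the three-lines theorem for a related estimation problem. The scalar polynomial problem in Section 4 appears in Lottes (2023), whose numerically computed optima agree with the Chebyshev formula used here. Agarwal et al. (2017) estimate matrix polynomials by products of samples. The proofs also use Hoeffding's (1948) decomposition, Maurey's sampling argument (Pisier, 1981), interpolation at squares as in Špalek (2008), and removal of large eigenvalues as in Axelsson and Lindskog (1986).

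## 3 The Cost of Subsetting

### 3.1 Optimized Subset Portfolios

The population CSP draws $B$ independent uniform subsets of size $k$, maximizes $U$ on each, and weights the results equally.

**Theorem 1.** *The satisficing cost of the population CSP satisfies*

$$\frac1{(2-1/B)\,k}-\frac2N\ \le\ \varepsilon^{\rm CSP}\ \le\ \frac1{(2-1/B)(k-1)} .$$

The order $1/k$ therefore holds uniformly over markets. In a large universe, averaging all optimized subsets improves the guarantee of a single subset by a factor of about two.

### 3.2 The Best Possible Scheme

Let

$$J(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad 0\le x\le1 .$$

Define the *effective degree* $n=n(k,B)$ as the largest number in $[0,k]$ with

$$2k\,J(n/k)\le\log B .$$

Since $J(1)=\log2$, we have $n=k$ exactly when $B\ge4^k$. The series $J(x)=\sum_{l\ge1}x^{2l}/(2l(2l-1))$ gives $x^2/2\le J(x)\le x^2\log2$, and hence

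$$k\min(k,\log_4B)\le n^2\le k\min(k,\log B).\tag{2}$$

**Theorem 2.**

1. *If $k\to\infty$, $B\to\infty$ and $N/n^2\to\infty$, at any relative rates, then*
$$\varepsilon^*(N,k,B)=(1+o(1))\,\frac{\pi^2}{16\,n^2}.$$
*The lower bound holds even if (1) is required only in one-factor markets with equal means, and only against long-only portfolios $w$.*

2. *There are universal constants $c_1,c_2,c_3>0$ such that, for all $k\ge2$, $B\ge1$ and $N\ge c_3k\min(k,\log2B)$,*
$$\frac{c_1}{k\min(k,\log2B)}\le\varepsilon^*(N,k,B)\le\frac{c_2}{k\min(k,\log2B)} .$$

The lower bound applies to strategies that estimate their inputs, whatever the sample length.

### 3.3 Subset Size and the Number of Subsets

Table 1 collects the consequences for the two tuning parameters.

**Table 1: Leading-order satisficing cost for large $k$ and $N$**

| Strategy | Number of subsets | Cost |
|---|---|---|
| CSP | $B=1$ | $1/k$ |
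| CSP | $B=\infty$ | $1/(2k)$ |
| Best scheme | $1\ll\log B\ll k$ | $\pi^2/(16k\log B)$ |
| Best scheme | $\log B\sim2kJ(x)$, $0<x<1$ | $\pi^2/(16x^2k^2)$ |
| Best scheme | $B\ge4^k$ | $\pi^2/(16k^2)$ |

In the logarithmic range, squaring the number of subsets is worth as much as doubling their size. The threshold $4^k$ is sharp in its base. Further subsets bring no first-order gain, while $c^k$ subsets with $c<4$ fall strictly short.

## 4 The Algorithm: Chebyshev Subset Portfolios

Each subset starts from one anchor security and adds zero-cost spreads against it. Let $e_i$ be the portfolio holding only security $i$.

---

**Algorithm 1** Chebyshev Subset Portfolio Weights

**0. Fix a polynomial** $r(\lambda)=1+\sum_{l=1}^{k-1}c_l\lambda^l$.

**1. For each $b=1,\dots,B$:**

- I. Draw securities $a,i_1,\dots,i_{k-1}$ independently and uniformly.
- II. With $\delta_j=e_{i_j}-e_a$, compute
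$$G_{jl}=\frac{\delta_j'\Sigma\delta_l}{\sigma^2},\qquad g_j=\frac{\delta_j'(\mu-\gamma\Sigma e_a)}{\gamma\sigma^2}.$$
- III. Averaging over ordered tuples of distinct indices in $\{1,\dots,k-1\}$, set
$$w_b=e_a-\sum_{l=1}^{k-1}c_l\ \operatorname*{avg}_{j_1,\dots,j_l}\ \delta_{j_1}G_{j_1j_2}\cdots G_{j_{l-1}j_l}\,g_{j_l}.$$

**2. Hold** $\bar w=B^{-1}\sum_bw_b$.

---

Each $w_b$ is fully invested and uses only the moments of its own securities, so this is a $(k,B)$-scheme. No attempt is made here to minimize the running time of step III.

To choose $r$, take an integer $\nu\ge1$ and put $\varphi_\nu=\pi/(4\nu+2)$ and $\varepsilon_\nu=\tan^2\varphi_\nu$. Define

$$Q_\nu(\lambda)=\sin\varphi_\nu\,\frac{\sin((2\nu+1)\varphi)}{\sin\varphi},\qquad\text{where }\sin^2\varphi=\frac{\lambda+\varepsilon_\nu}{1+\varepsilon_\nu}.$$

This is a shifted Chebyshev polynomial of degree $\nu$ in $\lambda$, and directly from the definition

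$$Q_\nu(0)=1,\qquad Q_\nu(\lambda)^2\le\frac{\varepsilon_\nu}{\lambda+\varepsilon_\nu}\quad(0\le\lambda\le1).\tag{3}$$

**Theorem 3.** *The following hold for every $N\ge k$.*

1. *With $B=\infty$ and $r=Q_{k-1}$, Algorithm 1 has cost at most $\tan^2(\pi/(4k-2))$.*
2. *Fix $0<\eta<1/3$. Let $\nu=\lfloor(1-3\eta)n\rfloor$ and $r(\lambda)=(1-\lambda)^{\lceil\eta k\rceil}Q_\nu(\lambda)$. If $k$ and $B$ exceed a threshold depending only on $\eta$, the cost is at most $(1+\eta)\varepsilon_\nu$.*
3. *In either case, suppose $\Sigma$ is known and $\mu$ is replaced by the mean of $T$ i.i.d. returns. The weights remain unbiased, and expected utility falls by at most $4n^2/(\gamma T)$.*

At Gillen's reference size $k=10$, part 1 gives a cost below $1/145$. By Theorem 1, a CSP in a sufficiently large universe needs $k\ge73$ for the same guarantee.

Part 3 gives a sampling penalty of the order $k^2/T$ in Gillen's bound, although only for known $\Sigma$. The gain established here is in the subset size needed for a given cost. No improvement in the dependence on $T$ over a CSP of unrestricted size is claimed.

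## 5 Constraints and Further Refinements

### 5.1 Long-Only Subset Portfolios

Overhedging requires short sales. Without them, no scheme improves asymptotically on the CSP's guarantee.

**Theorem 4.** *Let $k\to\infty$ and $N/k\to\infty$, with $B$ arbitrary. Every scheme with all $q_b\ge0$ and all $w_b\ge0$ has cost at least $(1-o(1))/(2k)$. This holds even if (1) is required only in one-factor markets with equal means, against long-only $w$.*

### 5.2 Tuned Rules and Weighted Aggregation

Gillen also suggests filtering or weighting subsets by their estimated performance. Normalizing such weights pools information across subsets, so Definition 1 does not cover them. The next class includes their population versions under complete enumeration.

A *tuned complete portfolio* is a portfolio of the form

$$\bar w=\sum_{|S|=k}f(\mu_S,\Sigma_S).$$

Here $f$ assigns positions to the members of $S$ and ignores their labels, so permuting the input moments permutes the positions. The function $f$ may be chosen with full knowledge of the market. It can therefore incorporate any score of a subset's moments, any cutoff, and any tuning parameter.

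Let $\varepsilon^\dagger(N,k)$ be the infimum of the $\varepsilon$ for which every market has a tuned complete portfolio satisfying (1) for all $w$.

**Theorem 5.** *There is a universal constant $c$ such that, for $k\ge2$ and $N\ge3(k+1)^3$,*

$$\frac1{72(k+1)^3}\le\varepsilon^\dagger(N,k)\le\frac c{k^3}.$$

## 6 Conclusion

With complete averaging in a large universe, optimizing each subset has worst-case cost of order $k^{-1}$. The best rule fixed in advance has cost of order $k^{-2}$, and the best label-free rule tuned to the market has cost of order $k^{-3}$. For rules fixed in advance, the effective degree gives the sharp asymptotic value of each additional subset.

These are worst-case comparisons, and they do not rank the strategies in a particular market. The lower bounds do not cover methods that optimize using covariances between different subset portfolios. The performance of Algorithm 1 with estimated covariances remains to be studied.

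## References

N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

A. Bogdanov, N. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

V. DeMiguel, L. Garlappi, F. Nogales, and R. Uppal. A generalized approach to portfolio optimization: Improving performance by constraining portfolio norms. *Management Science*, 55, 2009.

M. Dereziński and M. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices of the AMS*, 68, 2021.

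R. Duffin and A. Schaeffer. Some inequalities concerning functions of exponential type. *Bulletin of the AMS*, 43, 1937.

G. Elliott, A. Gargano, and A. Timmermann. Complete subset regressions. *Journal of Econometrics*, 177, 2013.

B. Gillen. Subset optimization for asset allocation. Working paper, California Institute of Technology, 2016.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

N. Lassance, R. Vanderveken, and F. Vrins. Optimal portfolio size under parameter uncertainty. *Journal of Financial and Quantitative Analysis*, forthcoming, 2025.

D. LeJeune, H. Javadi, and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. arXiv:2202.08830, 2023.

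G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.

W. Shen and J. Wang. Portfolio selection via subset resampling. *AAAI*, 2017.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 2013.

## Appendix A1: Proofs

### Preliminaries

Dividing $\Sigma$ by $\sigma^2$ and $\mu$ by $\gamma\sigma^2$ reduces (1) to the case $\gamma=\sigma=1$, which is assumed below. Put $d=k-1$. Three classical facts are used.

- **(F1)** (Bernstein, Markov.) If a real polynomial $P$ of degree at most $\nu$ has $|P|\le M$ on $[0,1]$, then $|P(\sin^2\frac{t+iu}2)|\le Me^{\nu|u|}$ for real $t,u$, and $|P'|\le2\nu^2M$ on $[0,1]$.
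- **(F2)** (Three lines.) If an entire function $F$ is bounded on a horizontal strip, then $\log\sup_t|F(t+iu)|$ is convex in $u$ there.
- **(F3)** (Duffin and Schaeffer, 1937.) If $h$ is entire of exponential type at most one, and is real with $|h|\le M$ on $\mathbb R$, then $h'^2+h^2\le M^2$ on $\mathbb R$.

For $z=\sin^2\frac{t+iu}2$ we have $|z|=\frac12(\cosh u-\cos t)$ and $|1-z|=\frac12(\cosh u+\cos t)$. Hence

$$\inf_{0<p<1}\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)=\inf_{0<p<1}\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)=(|z|+|1-z|)^2=\cosh^2u.\tag{4}$$

Also $J(x)=\sup_u(xu-\log\cosh u)$, so for finite $B$

$$e^{nu}\le\sqrt B\,\cosh^ku\qquad(u\ge0).\tag{5}$$

If $B<4^k$, equality holds at $u_*=\operatorname{artanh}(n/k)$.

Set $x_i=\Sigma^{1/2}e_i$ and $x_0=\Sigma^{-1/2}\mu$, and define the residual $\rho(w)=x_0-\sum_{i\ge1}w_ix_i$. Then $U(w)=\frac12\|x_0\|^2-\frac12\|\rho(w)\|^2$. For an anchor $a$, put

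$$y_i=x_i-x_a,\qquad v=x_0-x_a,\qquad C=\frac1N\sum_{i=1}^Ny_iy_i' .$$

Then $\|y_i\|\le1$ and $\operatorname{tr}C\le1$, and every portfolio has $\rho(w)=v-\sum_iw_iy_i$. The ridge regression formula gives

$$\min_{w\in\mathbb R^N}\Big\{\big\|v-\textstyle\sum_iw_iy_i\big\|^2+\varepsilon H(w)\Big\}=v'(I+C/\varepsilon)^{-1}v,\tag{6}$$

and this identity holds for any vector $v$.

Write $E_a$ for expectation given the anchor, and $\operatorname{Var}_aZ=E_a\|Z-E_aZ\|^2$. If $\bar Z$ averages $B$ independent copies of $Z$, each with its own anchor, Jensen's inequality gives

$$E\|\bar Z\|^2=(1-\tfrac1B)\|EZ\|^2+\tfrac1BE\|Z\|^2\le\max_a\big\{\|E_aZ\|^2+\tfrac1B\operatorname{Var}_aZ\big\}.\tag{7}$$

By (6) and (7), an average of i.i.d. subset portfolios has cost at most $\varepsilon$ if, for every market and anchor,

$$\|E_a\rho(w_b)\|^2+\tfrac1B\operatorname{Var}_a\rho(w_b)\le v'(I+C/\varepsilon)^{-1}v.\tag{8}$$

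### Proof of Theorem 1

*Upper bound.* Take a uniformly chosen member of the subset as its anchor. The optimized residual is $(I-P)v$, where $P$ projects onto the span of the subset's $y_i$. Let $A=E_a(I-P)$.

Given $a$, the subset can be coupled to contain $d$ independent uniform draws $i_1,\dots,i_d$. For any $w\in\mathbb R^N$, the vector $d^{-1}\sum_jNw_{i_j}y_{i_j}$ lies in the range of $P$. It has mean $\sum_iw_iy_i$ and variance at most $H(w)/d$. Applying (6) to arbitrary vectors gives $A\preceq(I+dC)^{-1}$.

Put $t=1/B$, so that the left side of (8) is $v'[(1-t)A^2+tA]v$. If $A$ is invertible, then

$$I+(2-t)dC\preceq(2-t)A^{-1}-(1-t)I\preceq[(1-t)A^2+tA]^{-1}.$$

At an eigenvalue $x$ of $A$, the second inequality is $s(2-s)\le1$ with $s=(1-t)x+t$. Inverting gives (8) with $\varepsilon=1/((2-t)d)$. If $A$ is singular, apply this argument to $(1-\delta)A+\delta(I+dC)^{-1}$ and let $\delta\to0$.

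*Lower bound.* Take $\mu=me_1$ and $\Sigma=\tau I+(1-2\tau)e_1e_1'$, and let $\tau\to0$. A subset containing security 1 gives it weight tending to $m$. The fraction $F$ of such subsets has $EF=k/N$ and $EF^2\ge tk/N$. Therefore

$$EU(\bar w)\to m^2\big(EF-\tfrac12EF^2\big)\le\tfrac12m^2(2-t)k/N .$$

Let the competitor hold $sm$ in security 1 and spread the remainder equally. Divide (1) by $m^2$, let $m\to\infty$, and optimize over $s$. This gives

$$\frac{(2-t)k}N\ge\frac1{1+\varepsilon N^2/(N-1)} .$$

Hence $\varepsilon\ge(1-\frac1N)\big(\frac1{(2-t)k}-\frac1N\big)\ge\frac1{(2-t)k}-\frac2N$. ∎

### Proof of the Lower Bound in Theorem 2, Part 1

Suppose the bound fails. Then there is $\alpha\in(0,\pi/2)$ such that, along a subsequence, some scheme satisfies (1) with a constant $\varepsilon_0<\varepsilon:=\alpha^2/(4n^2)$.

*Step 1: the markets.* For $\beta\in\{0,1\}^N$, take $\mu=0$ and $\Sigma=(1-2\tau)\beta\beta'+\tau I$. Fix $\tau\in(0,\frac12)$ so small that $(\varepsilon_0+\tau/N)/(1-2\tau)\le\varepsilon$. Then (1) implies

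$$E(\beta'\bar w)^2\le(\beta'w)^2+\varepsilon H(w).$$

Let $\hat p$ be the fraction of zero entries in $\beta$, and use the long-only competitor $w_i=(1-\beta_i+\varepsilon)/(N(\hat p+\varepsilon))$. The right side equals

$$\frac{\varepsilon(\hat p+\varepsilon+\hat p^2\varepsilon+\varepsilon^2)}{(\hat p+\varepsilon)^2}\le\frac{(1+\varepsilon)\varepsilon}{\hat p+\varepsilon}.$$

Now draw the $\beta_i$ independently with $\Pr(\beta_i=0)=p$, and write $E_p$ for the expectation. Apply the identity

$$\frac1x=\frac1y-\frac{x-y}{y^2}+\frac{(x-y)^2}{y^2x}$$

with $x=\hat p+\varepsilon\ge\varepsilon$ and $y=p+\varepsilon$. Since $\operatorname{Var}\hat p\le p/N$,

$$E_p(\beta'\bar w)^2\le\frac{\kappa\varepsilon}{p+\varepsilon},\qquad\kappa=(1+\varepsilon)\Big(1+\frac1{N\varepsilon}\Big)\to1.\tag{9}$$

*Step 2: a polynomial.* Given the seed $\omega$, let $\Phi_\omega(\beta)$ be the expectation of $\beta'\bar w$ over return histories. It is a sum of $B$ functions, the $b$th depending only on $\beta_{S_b}$. Its mean $r_\omega(p)$ over $\beta$ is therefore a polynomial of degree at most $k$, as is $r=E\,r_\omega$. Full investment and (9) give

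$$r(0)=1,\qquad r(p)^2\le\frac{\kappa\varepsilon}{p+\varepsilon}\quad(0\le p\le1).\tag{10}$$

*Step 3: the number of subsets limits its growth.* Suppose $B<4^k$ and fix $0<p<1$. Expand $\Phi_\omega=\sum_Ac_A\chi_A$ in the orthonormal basis

$$\chi_A=\prod_{i\in A}\frac{1-\beta_i-p}{\sqrt{p(1-p)}},\qquad A\subseteq\{1,\dots,N\}.$$

The coefficient $c_A$ vanishes unless $A$ is contained in some $S_b$. With $s=(z-p)/\sqrt{p(1-p)}$, we have $r_\omega(z)=\sum_Ac_As^{|A|}$ for $z\in[0,1]$, and hence for all complex $z$. By Cauchy–Schwarz,

$$|r_\omega(z)|^2\le B(1+|s|^2)^k\sum_Ac_A^2 .$$

By Parseval and (9), the last sum has expectation at most $\kappa$. Average over $\omega$ and take the infimum over $p$ using (4). The even, periodic entire function $F(\theta)=r(\sin^2(\theta/2))$ then satisfies

$$|F(t+iu)|\le\sqrt{\kappa B}\,\cosh^ku .$$

At $u=u_*$ this bound equals $\sqrt\kappa\,e^{nu_*}$. On the real line, $|F|\le\sqrt\kappa$ by (10). So (F2) yields

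$$|F(t+iu)|\le\sqrt\kappa\,e^{n|u|}\qquad(|u|\le n/k),\tag{11}$$

since $n/k\le u_*$. If $B\ge4^k$, then $n=k$, and (11) follows from (10) and (F1).

*Step 4: the limit.* By (2), $n^2/k\to\infty$. By (11) and Montel's theorem, a subsequence of the functions $F(\theta/n)$ converges locally uniformly to an even entire function $f$ that is real on $\mathbb R$. From (10) and (11),

$$f(0)=1,\qquad|f(t+iu)|\le e^{|u|},\qquad f(t)^2\le\frac{\alpha^2}{t^2+\alpha^2}.$$

Because $f$ is even with real Taylor coefficients, $h(s)=s\,f(\sqrt{s^2-\alpha^2})$ is entire, odd, and real on $\mathbb R$. It has exponential type at most one. Moreover $h(\alpha)=\alpha$, and $|h(s)|\le\alpha$ for real $|s|\ge\alpha$.

Thus $M=\sup_{\mathbb R}|h|$ is attained at a least positive point $s_0\le\alpha$. By (F3), $\arcsin(h/M)$ has derivative at most one in absolute value on $[0,s_0)$. It moves from $0$ to $\pm\pi/2$ on this interval, so $\alpha\ge s_0\ge\pi/2$. This is a contradiction. ∎

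### A Variance Bound for Algorithm 1

Given the anchor, let $X_j=y_{i_j}y_{i_j}'$. These matrices are independent with mean $C$. Since $G_{jl}=y_{i_j}'y_{i_l}$ and $g_j=y_{i_j}'v$, Algorithm 1 has $\rho(w_b)=Rv$, where

$$R=I+\sum_{l=1}^dc_l\operatorname*{avg}_{j_1,\dots,j_l}X_{j_1}\cdots X_{j_l},\qquad E_aR=r(C).$$

The next lemma shows that a growth condition like that of Step 3 also suffices to control the variance, although the $X_j$ do not commute.

**Lemma 1.** *Let $\eta>0$, let $m$ be an integer with $\eta k\le m\le d$, and let $r(\lambda)=(1-\lambda)^mQ(\lambda)$. Suppose $|Q(z)|\le M(|z|+|1-z|)^{d-m}$ for all complex $z$. Then for every vector $v$,*

$$\operatorname{Var}_a(Rv)\le K_\eta M^2\,v'\psi(C)v,\qquad\psi(\lambda)=\min\{k\lambda,1/(k\lambda)\},$$

*where $\psi(0)=0$ and $K_\eta$ depends only on $\eta$.*

*Proof. Step 1: orthogonal decomposition.* Put $Y_j=X_j-C$ and $\Gamma=(zI-C)^{-1}$. For a contour surrounding $[0,1]$, define

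$$D_j[Z_1,\dots,Z_j]=\frac1{2\pi i}\oint r(z)\,\Gamma Z_1\Gamma\cdots Z_j\Gamma\,dz .$$

Expanding $\Gamma$ at infinity shows that this equals

$$\sum_lc_l\sum_{p_0+\dots+p_j=l-j}C^{p_0}Z_1C^{p_1}\cdots Z_jC^{p_j}.$$

Substitute $X_j=C+Y_j$ in $R$. Any $j$ fixed positions of a uniform tuple of distinct indices again form such a tuple, so

$$R-r(C)=\sum_{j=1}^d\operatorname*{avg}_{l_1,\dots,l_j}D_j[Y_{l_1},\dots,Y_{l_j}].$$

Terms with different index sets are orthogonal in $L^2$. The triangle inequality over the orderings of each set therefore gives

$$\operatorname{Var}_a(Rv)\le\sum_{j=1}^d\binom dj^{-1}\Delta_j^2,\qquad\Delta_j^2=E_a\|D_j[Y_1,\dots,Y_j]v\|^2.\tag{12}$$

Let $W=(C-C^2)^{1/2}$. Since $X_j^2\preceq X_j$, we have $E_aY_j^2\preceq W^2$. Integrating out $Y_1,\dots,Y_j$ in turn yields

$$\big(E_a\|\Gamma Y_1\Gamma\cdots Y_j\Gamma v\|^2\big)^{1/2}\le\|\Gamma\|\,\|W\Gamma\|^{j-1}\,\|W\Gamma v\|.\tag{13}$$

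*Step 2: the contour.* For the $j$th term, use the ellipse $z=\sin^2(\theta/2)$ with $\theta=t+iu$, $|t|\le\pi$, $u>0$ and $\tanh^2u=j/k$. Set

$$\zeta=\frac{|z|}{\cosh u}=\frac12\Big(1-\frac{\cos t}{\cosh u}\Big).$$

Then

$$\zeta\ge\frac j{4k},\qquad\zeta\ge\frac{t^2}{2\pi^2},\qquad\zeta\ge\frac{\min(|z|,1)}3.\tag{14}$$

The first bound uses $1-\operatorname{sech}u\ge\frac12\tanh^2u$. The second uses $\zeta\ge\frac12(1-\max(\cos t,0))$. The third uses $\cosh u\le1+2|z|$.

Write $\lambda\in[0,1]$ as $\sin^2(\varphi/2)$. Then $z-\lambda=\sin\frac{\theta+\varphi}2\sin\frac{\theta-\varphi}2$. This product and its logarithmic derivative give

$$|z-\lambda|\ge\sinh^2\frac u2,\qquad\frac{|dz/dt|}{|z-\lambda|}\le\coth\frac u2\le2\coth u\le2\sqrt k.\tag{15}$$

Consider $\Lambda=\sinh u\,\sqrt{\lambda(1-\lambda)}/|z-\lambda|$. By (4), $\Lambda\le1$. By (15), $\Lambda\le2\coth(u/2)\sqrt\lambda\le4\sqrt{k\lambda}$.

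We also have $\lambda\Lambda^2\le24\min(|z|,1)$. If $\lambda\le2|z|$, this follows from $\Lambda\le1$. Otherwise $|z|<\frac12$ and $|z-\lambda|\ge\lambda/2$, so

$$\lambda\Lambda^2\le4\sinh^2u\le4\big((1+2|z|)^2-1\big)\le24|z| .$$

Together with (14), these bounds give $\Lambda^2\le72(1+k\zeta)\psi(\lambda)$. Applying them at the eigenvalues of $C$,

$$\|\Gamma\|\Big|\frac{dz}{dt}\Big|\le2\sqrt k,\qquad\|W\Gamma\|\le\frac1{\sinh u},\qquad\|W\Gamma v\|^2\le\frac{72(1+k\zeta)}{\sinh^2u}\,v'\psi(C)v.$$

*Step 3: summation.* Since $|1-z|=(1-\zeta)\cosh u$, the hypothesis gives $|r(z)|\le Me^{-\eta k\zeta}\cosh^du$. By (13) and Minkowski's inequality,

$$\Delta_j\le\frac{M\cosh^du}{\sinh^ju}\sqrt{v'\psi(C)v}\ \cdot\ \frac{\sqrt k}\pi\int_{-\pi}^\pi\sqrt{72(1+k\zeta)}\,e^{-\eta k\zeta}\,dt .$$

Split the exponential into three equal factors. The first absorbs the square root, up to a constant depending on $\eta$. By (14), the second is at most $e^{-\eta j/12}$ and the third is at most $e^{-\eta kt^2/(6\pi^2)}$. The expression after the dot is therefore at most $K_\eta'e^{-\eta j/12}$.

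Finally,

$$\binom dj\frac{\sinh^{2j}u}{\cosh^{2d}u}=\Pr\{\operatorname{Bin}(d,j/k)=j\}\ge\frac1{7\sqrt j}.$$

Indeed, $j$ is a mode of this distribution, and Chebyshev's inequality places mass at least $3/4$ on at most $5\sqrt j$ integers. Substituting in (12) proves the lemma, with $K_\eta=7(K_\eta')^2\sum_{j\ge1}\sqrt j\,e^{-\eta j/6}$. ∎

### Proof of Theorem 3

*Part 1.* When $B=\infty$, the left side of (8) is $v'r(C)^2v$. Apply (3).

*Part 2.* The case $B=\infty$ follows in the same way, so let $B$ be finite. Put $m=\lceil\eta k\rceil$. For $k\ge1/\eta$ we have $d-m\ge(1-3\eta)k\ge\nu$, so $r$ has degree at most $d$. By (F1) and (5), with $\cosh u=|z|+|1-z|$,

$$|Q_\nu(z)|\le e^{\nu u}\le\big(\sqrt B\cosh^ku\big)^{1-3\eta}\le B^{(1-3\eta)/2}\cosh^{d-m}u .$$

Lemma 1 applies with $M^2=B^{1-3\eta}$. Let $\varepsilon=(1+\eta)\varepsilon_\nu$. By (3), condition (8) holds provided that

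$$K_\eta B^{-3\eta}\psi(\lambda)\le\frac\varepsilon{\lambda+\varepsilon}-\frac{\varepsilon_\nu}{\lambda+\varepsilon_\nu}\qquad(0\le\lambda\le1).\tag{16}$$

The right side equals

$$\frac{\eta\varepsilon_\nu\lambda}{(\lambda+\varepsilon)(\lambda+\varepsilon_\nu)}\ge\frac\eta8\min\Big(\frac\lambda{\varepsilon_\nu},\frac{\varepsilon_\nu}\lambda\Big)\ge\frac\eta8\min\Big(k\varepsilon_\nu,\frac1{k\varepsilon_\nu}\Big)\psi(\lambda).$$

For large $k$ and $B$, (2) gives $1\ge k\varepsilon_\nu\ge k/(4n^2)\ge1/(4\log B)$. So (16) holds once $K_\eta B^{-3\eta}\le\eta/(32\log B)$, which is true for all large $B$.

*Part 3.* The weights are affine in $\mu$, so they are unbiased. In normalized units, the error $\xi$ in $x_0$ has mean zero and covariance $I/(\gamma^2\sigma^2T)$, and it is independent of the draws. It changes $\rho(\bar w)$ by $-(I-\bar R)\xi$, where $\bar R$ averages the $B$ matrices $R$. In the original units, the loss of expected utility is $E\|I-\bar R\|_F^2/(2\gamma T)$.

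Apply (7) and Lemma 1 to each column. Since $K_\eta B^{-3\eta}\le1$, and the variance term is absent when $B=\infty$,

$$E\|I-\bar R\|_F^2\le\max_a\big\{\operatorname{tr}(I-r(C))^2+\operatorname{tr}\psi(C)\big\}.$$

On $[0,1]$ we have $|1-r|\le2$, and $|r'|\le k+2n^2$ by (F1). Hence $(1-r(\lambda))^2\le(2k+4n^2)\lambda$. Using $\operatorname{tr}C\le1$ and $k\le n^2$, the maximum is at most $3k+4n^2\le7n^2$. ∎

### Completion of the Proof of Theorem 2

In Theorem 3, part 2,

$$(1+\eta)\varepsilon_\nu\sim\frac{1+\eta}{(1-3\eta)^2}\cdot\frac{\pi^2}{16n^2}.$$

Letting $\eta\to0$ proves the upper bound in part 1.

Part 1 holds along every admissible sequence. So there is an integer $K$ such that $16n^2\varepsilon^*/\pi^2\in[\frac12,2]$ whenever $k$, $B$ and $N/n^2$ are all at least $K$. Together with (2), this proves part 2 for $k,B\ge K$.

If $\min(k,B)<K$, Theorem 1 supplies the upper bound. For the lower bound, $\varepsilon^*$ is nonincreasing in $k$ and $B$. Replacing them by $\max(k,K)$ and $\max(B,K)$ changes $k\min(k,\log2B)$ by a bounded factor, so the previous case applies when $c_3$ is large. ∎

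### Proof of Theorem 4

Suppose the cost is below $\varepsilon=\alpha/k$ along a subsequence. Steps 1 and 2 of the lower bound apply, again with $\kappa\to1$. Every subset portfolio has $\beta'w_b\ge0$, and $\beta'w_b=1$ if $S_b$ contains no zero-beta security. Thus $r(p)\ge1-kp$.

Taking $p=t/k$ in (10) and passing to the limit gives $(1-t)^2\le\alpha/(t+\alpha)$ for $0<t<1$. Comparing first-order terms as $t\to0$ gives $\alpha\ge1/2$. ∎

### Proof of Theorem 5

*Lower bound.* Let $L=k+1$ and $s=\lfloor N/(3L^3)\rfloor$, so that $s\ge N/(6L^3)$. Form $L$ sectors of sizes $N_l=s(2l-1)^2$. They contain at most $4N/9$ securities in total.

Sector members have mean $1/4$ and unit exposure to their sector's factor. The factors are independent with variance $1/4$. The other securities have zero mean and no factor exposure. Every security has independent idiosyncratic variance $\tau\le1/4$. If $Z_l$ is a portfolio's total weight in sector $l$, then

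$$U(w)=\frac L8-\frac18\sum_l(1-Z_l)^2-\frac{\tau}{2N}H(w).$$

We first show that a tuned complete portfolio has $Z_l=P(N_l)$ for a single polynomial $P$ of degree at most $k$ with $P(0)=0$. Because $f$ ignores labels, a subset's position in sector $l$ depends only on its count $j\ge1$ in that sector and the multiset of its positive counts $j_1,\dots,j_t$ in the other sectors. Up to a factor independent of $l$, the number of such subsets is

$$\binom{N_l}j\sum_{\substack{l_1,\dots,l_t\ne l\\ \text{distinct}}}\ \prod_{i=1}^t\binom{N_{l_i}}{j_i}.$$

By inclusion–exclusion, the sum is a linear combination of products, over the blocks $A$ of a partition of $\{1,\dots,t\}$, of the terms

$$\sum_{l'=1}^L\prod_{i\in A}\binom{N_{l'}}{j_i}-\prod_{i\in A}\binom{N_l}{j_i}.$$

The first part of each term does not depend on $l$. The count is therefore a polynomial in $N_l$ of degree at most $j+\sum_ij_i\le k$, and it vanishes at zero because $j\ge1$. Summing over patterns proves the claim.

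Lagrange interpolation of $1-P$ at the $L$ sector sizes gives $1=\sum_lb_l(1-Z_l)$, where

$$|b_l|=\prod_{i\le L,\ i\ne l}\Big|1-\frac{(2l-1)^2}{(2i-1)^2}\Big|^{-1}\le\frac4{\pi(2l-1)}.$$

For the inequality, extend the product to all $i\ne l$, which increases it, and evaluate it using $\cos(\pi x/2)=\prod_{i\ge1}(1-x^2/(2i-1)^2)$. Thus $\sum_lb_l^2\le2$, and Cauchy–Schwarz gives $\sum_l(1-Z_l)^2\ge\frac12$.

Let the competitor put weight one in each sector and $1-L$ in the remaining securities, equally within each group. Its concentration is at most $6L^3\pi^2/8+2L^2\le9L^3$. Then (1) implies $\frac18\le9L^3(\varepsilon+\tau/N)$. Letting $\tau\to0$ gives $\varepsilon\ge1/(72L^3)$.

*Upper bound.* For $k\le4$, use Theorem 1. Otherwise let $\nu=\lfloor(k-1)/4\rfloor$. Define $y_i$, $v$ and $C$ with the average $\bar x$ of $x_1,\dots,x_N$ in place of $x_a$. Identity (6) and the formula for $\rho(w)$ still hold. For independent uniform $i,i'$, we have $C=\frac12E(x_i-x_{i'})(x_i-x_{i'})'$, so $\operatorname{tr}C\le\frac12$.

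At most $\nu$ eigenvalues $\lambda_i$ of $C$ exceed $1/(2\nu)$. The polynomial

$$r(\lambda)=Q_\nu(2\nu\lambda)\prod_{\lambda_i>1/(2\nu)}(1-\lambda/\lambda_i)=1+\sum_{l=1}^{2\nu}c_l\lambda^l$$

vanishes at those eigenvalues. By (3), it satisfies $r(C)^2\preceq(I+C/\varepsilon)^{-1}$ with $\varepsilon=\varepsilon_\nu/(2\nu)=O(k^{-3})$.

Draw a security $a$ and $2\nu$ pairs $(i_j,i_j')$, all independently and uniformly, and set $X_j=\frac12(x_{i_j}-x_{i_j'})(x_{i_j}-x_{i_j'})'$. The vector

$$\Big(I+\sum_lc_lX_1\cdots X_l\Big)(x_0-x_a)$$

is the residual of the portfolio $e_a$ plus a multiple of $e_{i_1}-e_{i_1'}$. The multiple depends only on the coefficients $c_l$ and the moments of the at most $4\nu+1\le k$ securities drawn.

Average these portfolios over all draws, sharing each draw equally among the $k$-sets that contain it. The result is a tuned complete portfolio with residual $r(C)v$. By (6), it satisfies (1). ∎
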